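# Gradient Lag in Multi-objective Learning: A Sharp Stability Threshold for MoCo

Claude

*Autonomous unpublished manuscript*

## Abstract

The MoCo method of Fernando et al. (2022) corrects the bias of the stochastic multi-gradient by keeping a moving average of the gradient of each objective. With fixed weights this is ordinary momentum, which is stable however slowly the average forgets. We show that dynamic weights impose a limit on the memory, and we determine that limit. Consider $M\ge2$ objectives with $L$-Lipschitz gradients, step size $\alpha$ and small averaging rate $\beta$. If $\alpha L/\beta<M/(M-1)$, MoCo reaches Pareto stationarity at rate $\mathcal O(\sqrt{M/K})$ in $K$ iterations. If $\alpha L/\beta\ge M/(M-1)$, there are objectives on $\mathbb R^3$ that MoCo drives to $+\infty$ simultaneously. This happens for arbitrarily small steps, survives small perturbations, and occurs while every update is within an arbitrarily small relative error of the true steepest common descent direction. For large ratios, MoCo can also circle forever on two strongly convex objectives with a common minimizer and condition number close to one.

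## 1 Introduction

Multi-objective optimization (MOO) asks for one model that does well on several losses,
$$\min_{x\in\mathbb R^d}F(x):=(f_1(x),\dots,f_M(x)).$$
The multiple gradient descent algorithm (MGDA) follows a direction that decreases all losses at once (Fliege and Svaiter, 2000; Désidéri, 2012). Computed from noisy gradients, this direction is biased (Liu and Vicente, 2021). Fernando et al. (2022) proposed MoCo, which first averages the gradients of each objective at a rate $\beta$ and then combines the averages.

A smaller $\beta$ removes more noise, but it makes the averages older. The guarantees of Fernando et al. therefore require the model step size $\alpha$ to be small relative to $\beta$. Single-objective momentum needs no such condition, so the requirement could be an artifact of the proofs. We ask:

> *Can gradient tracking itself destabilize multi-objective descent, and if so, at exactly what memory length?*

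**Our contributions.** The answer depends on the ratio $\kappa:=\alpha L/\beta$.

**C1) (Convergence below $M/(M-1)$.)** MoCo converges for every $\kappa<M/(M-1)$ once $\beta$ is small. The bound allows biased gradients and unbounded function values. It does not depend on the step size or the regularization of the weight update.

**C2) (Divergence from $M/(M-1)$ on.)** For every $\kappa\ge M/(M-1)$, all $M$ losses can grow linearly along a locally stable trajectory. To our knowledge, this is the first necessary condition on the time scales of MoCo.

**C3) (Failure under strong convexity.)** Some bound on $\kappa$ is needed even for two strongly convex objectives with the same minimizer.

| Result | Ratio $\kappa$ | Assumes bounded $F$ | Average of $\mathbb E\Vert d(x_k)\Vert^2$ |
|---|---|---|---|
| Fernando et al., Theorem 1 | $\to0$ | no | $\mathcal O(\sqrt M K^{-1/12})$ |
| Fernando et al., Theorem 3 | $\le 1/(4\sqrt M)$ | yes | $\mathcal O(MK^{-1/2})$ |
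| Theorem 1 below | $<M/(M-1)$ | no | $\mathcal O(\sqrt M K^{-1/2})$ |
| Theorem 2 below | $\ge M/(M-1)$ | no | can stay $\ge1$ |

*Table 1: Guarantees for MoCo. Here $d(x)$ is the MGDA direction.*

**Organization.** Section 2 recalls MoCo and explains the effect of lag. Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Pareto stationarity and MGDA

Throughout, $M\ge2$. Let $\nabla F(x)\in\mathbb R^{d\times M}$ have columns $\nabla f_m(x)$. Let $\Delta^M$ be the probability simplex, with vertices $\mathbf e_m$ and center $u=\mathbf 1/M$, and let $\bar f=\frac1M\sum_mf_m$. The MGDA direction $d(x)$ is the shortest vector in $\{\nabla F(x)\lambda:\lambda\in\Delta^M\}$. It satisfies $\langle\nabla f_m(x),d(x)\rangle\ge\|d(x)\|^2$ for every $m$. A point is *Pareto stationary* if $d(x)=0$.

### 2.2 The MoCo method

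MoCo keeps trackers $Y_k=(y_{k,1},\dots,y_{k,M})$ and weights $\lambda_k$. Given estimates $h_{k,m}$ of $\nabla f_m(x_k)$, it sets
$$y_{k+1,m}=\Pi_{\mathcal Y}\big((1-\beta)y_{k,m}+\beta h_{k,m}\big),\tag{1a}$$
$$\lambda_{k+1}=\Pi_{\Delta^M}\big(\lambda_k-\gamma(Y_k^\top Y_k+\rho I)\lambda_k\big),\tag{1b}$$
$$x_{k+1}=x_k-\alpha v_k,\qquad v_k:=Y_k\lambda_k.\tag{1c}$$
Here $\Pi$ is Euclidean projection, $\mathcal Y$ is a ball centered at zero, $\beta\in(0,1]$ and $\rho\ge0$. We call the method *noise-free* if $h_{k,m}=\nabla f_m(x_k)$. Adding a multiple of $\mathbf 1$ to the argument of $\Pi_{\Delta^M}$ does not change its value.

### 2.3 Gradient tracking and its lag

*Fixed weights tolerate any lag.* Take $\gamma=0$, no noise and an inactive projection. Let $f=\sum_m\lambda_{0,m}f_m$ be $L$-smooth and bounded below. Then $v_{k+1}=(1-\beta)v_k+\beta\nabla f(x_k)$, so
$$\langle\nabla f(x_k),v_{k+1}\rangle\ge\|v_{k+1}\|^2+\tfrac{1-\beta}{2\beta}\big(\|v_{k+1}\|^2-\|v_k\|^2\big).\tag{2}$$
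Smoothness gives
$$f(x_{k+2})-f(x_{k+1})\le-\alpha\langle\nabla f(x_k),v_{k+1}\rangle+\alpha^2L\big(\|v_k\|\|v_{k+1}\|+\tfrac12\|v_{k+1}\|^2\big).$$
Summing shows that $\sum_k\|v_k\|^2<\infty$ whenever $\alpha L<2/3$. Hence $\nabla f(x_k)\to0$, for every $\beta$. This is the classical heavy-ball energy argument (Zavriev and Kostyuk, 1993).

*Dynamic weights do not.* The following picture is only motivation. Let the iterates travel around a large circle on which $f=\frac L2\|x\|^2$ is constant. The tracker $y$ is roughly the gradient from $1/\beta$ steps earlier, so $\langle y,v\rangle\approx\kappa\|v\|^2$. It reports a descent that is not taking place.

The weight update only seeks a reported descent of $\|v\|^2$ for each objective. The objective that carries the weight is reported correctly on average, by (2), but the other $M-1$ can be misreported. If the objectives take turns carrying the weight, each has a true average descent of $(1-\frac{M-1}M\kappa)\|v\|^2$. This changes sign at $\kappa=M/(M-1)$.

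## 3 The Stability Threshold of Gradient Tracking

### 3.1 Convergence below the threshold

**Assumption 1.** Each $f_m$ is bounded below, $\|\nabla f_m\|\le C$, and $\nabla f_m$ is $L$-Lipschitz.

Under Assumption 1 we let $\mathcal Y$ have radius $2C$, and we take $\|y_{0,m}\|\le C$ and
$$0<\gamma\le(4MC^2+\rho)^{-1}.\tag{3}$$
Condition (3) is the usual step-size limit for the quadratic problem behind (1b). Write $\mathbb E_k$ for expectation conditional on the history before the $h_{k,m}$ are drawn.

**Assumption 2.** Let $b_{k,m}:=\mathbb E_kh_{k,m}-\nabla f_m(x_k)$. For all $m$, we have $\frac1K\sum_{k<K}\mathbb E\|b_{k,m}\|^2\le b^2$, and $\mathbb E_k\|h_{k,m}-\mathbb E_kh_{k,m}\|^2\le\sigma^2$ for all $k$.

With $b^2=\mathcal O(\beta)$, this is the assumption that Fernando et al. use for nested objectives with an inner loop.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (3) hold, with $\lambda_0=u$ and any $\rho\ge0$. Suppose that*
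$$\delta:=1-\tfrac{M-1}{M}\kappa>0,\qquad\beta\le\min\{\delta/28,\ 1/(2M)\}.$$
*Then, with an absolute implied constant,*
$$\frac1K\sum_{k<K}\mathbb E\Big[\|\nabla F(x_k)\lambda_k\|^2+\rho\|\lambda_k-u\|^2\Big]=\mathcal O\Big(\frac{\bar f(x_0)-\inf\bar f}{\delta\alpha K}+\frac{C^2}{\delta^2\beta K}+\Big(M+\frac1{\delta^2}\Big)(\beta\sigma^2+b^2)\Big).$$

Since $\|d(x_k)\|\le\|\nabla F(x_k)\lambda_k\|$, this bounds the Pareto stationarity measure. Suppose that $\kappa$ and $\delta$ are bounded away from zero and $b^2=\mathcal O(\beta)$. Then $\beta=\Theta((MK)^{-1/2})$ gives the rate $\mathcal O(\sqrt{M/K})$.

### 3.2 Divergence above the threshold

**Theorem 2.** *Fix $M$, $L>0$, $\rho\ge0$, $\tau\in(0,1)$, $\beta_0\in[0,1]$ and $\kappa$ with*
$$\kappa\,(1+\beta_0/2)>\frac M{M-1}.$$
*There is a constant $C$ with the following property. Take any positive $\beta\in[\beta_0,1]$, $\alpha=\kappa\beta/L$, and any $\gamma$ satisfying (3). Then there are $C^\infty$ objectives on $\mathbb R^3$ satisfying Assumption 1, a point $x^\circ$ with $\bar f(x^\circ)-\inf\bar f\le C(1+\beta/\gamma)$, and a number $\delta_0>0$ such that, whenever*
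$$\|x_0-x^\circ\|,\quad\|\lambda_0-u\|,\quad\|y_{0,m}-\nabla f_m(x_0)\|,\quad\|h_{k,m}-\nabla f_m(x_k)\|\ \le\ \delta_0\quad\text{for all }k,m,$$
*the iterates of MoCo satisfy:*

1. *$\liminf_{k\to\infty}f_m(x_k)/k>0$ for every $m$;*
2. *$\|d(x_k)\|\ge1$ and $\|Y_k\lambda_k-d(x_k)\|\le\tau\|d(x_k)\|$ for every $k$.*

Taking $\beta_0=\beta$ covers every $\kappa\ge M/(M-1)$. Taking $\beta_0=0$ shows that, strictly above the threshold, the problem constants stay bounded as $\alpha,\beta,\gamma$ shrink in proportion. The failure is therefore not a discretization effect.

Let $\kappa^*(M,\beta)$ be the supremum of the numbers $\bar\kappa$ such that $\kappa<\bar\kappa$ guarantees $d(x_k)\to0$ for noise-free MoCo under Assumption 1, condition (3) and $\lambda_0=u$.

**Corollary 1.** *For $\beta\le1/(2M)$,*
$$\frac M{M-1}(1-28\beta)\ \le\ \kappa^*(M,\beta)\ \le\ \frac M{M-1}\cdot\frac1{1+\beta/2}.$$

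Indeed, Theorem 1 with $\sigma=b=0$ gives $\sum_k\|d(x_k)\|^2<\infty$ below the lower bound. Theorem 2 with $\beta_0=\beta$ gives the upper bound.

**Remark 1 (On the multi-gradient error).** The distance from the update to $d(x_k)$ is a standard measure of conflict avoidance (Fernando et al., 2022, Lemma 3; Chen et al., 2024). Theorem 2 shows that it can stay below one percent of $\|d(x_k)\|$ at every iteration while all losses diverge.

### 3.3 Non-convergence with stronger assumptions

The objectives in Theorem 2 are non-convex. For large $\kappa$, strong convexity does not restore convergence.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds whenever $\alpha L\le1$, $\kappa\ge4c^2$, $\gamma>0$ and $\rho\ge0$. There are $R>0$ and $C^\infty$ functions $f_1,f_2$ on $\mathbb R^2$, both minimized at the origin, with*
$$\big(1-c/\sqrt\kappa\big)L\,I\preceq\nabla^2f_m\preceq L\,I,$$
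*and an initialization from which noise-free MoCo has $\|x_k\|=R$ for all $k$. The radius of $\mathcal Y$ may be any number at least $LR$.*

Along this orbit $\gamma\|Y_k\|^2=\mathcal O(\alpha L+\gamma\rho\sqrt\kappa)$. So for small steps, the weight update is well within its own stable range.

**Remark 2 (On exact weights).** Solving the weight subproblem exactly does not move the threshold. Theorem 1 holds for that variant. For $\rho=0$, so do Theorem 3 and the unperturbed case of Theorem 2. The required changes are given at the ends of the proofs.

**Remark 3 (On the source of the threshold).** The cause is that (1b) reads lagged gradients. Compare the following noise-free Euclidean analogue of the single-buffer method of Chayti et al. (2026):
$$v_{k+1}=(1-\beta)v_k+\beta\nabla F(x_k)\lambda_k,\quad\lambda_{k+1}=\Pi_{\Delta^M}\big(\lambda_k-\gamma\nabla F(x_k)^\top v_{k+1}\big),\quad x_{k+1}=x_k-\alpha v_{k+1}.$$
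Smoothness, nonexpansiveness of the projection and the computation in (2) show that
$$\frac{\bar f(x_k)}\alpha+\frac{\|\lambda_k-u\|^2}{2\gamma}+\frac{1-\beta}{2\beta}\|v_k\|^2$$
decreases by at least $\big(1-\frac{\alpha L+\gamma MC^2}2\big)\|v_{k+1}\|^2$ per step. If $\alpha L+\gamma MC^2<2$, it follows that $\nabla F(x_k)\lambda_k\to0$ for every $\beta$.

## 4 Related work

**Stochastic gradient-based MOO.** Fernando et al. (2022) prove the rates in Table 1. The condition $\kappa\le1/(4\sqrt M)$ appears in the proof of their Theorem 3, which also takes $\gamma/\alpha\to0$. Chen et al. (2024) analyze MoCo with exact weights, and Chen (2026) proves the rate $\mathcal O(K^{-1/2})$ for that variant. The exponent in Theorem 1 is therefore known. What is new is the range of ratios and the proof that it cannot be enlarged.

Telescoping the distance from $\lambda_k$ to a fixed weight vector, as we do, follows Xiao et al. (2023) and Chen et al. (2024). Chayti et al. (2026) observe, for an entropic method, that regularizing toward that vector costs nothing in the stationarity bound. The factor $(M-1)/M$ in our analysis comes from adding a kinetic energy term with weight $1/M$.

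**Momentum in MOO.** Attouch and Garrigos (2015) study an inertial differential equation driven by $d(x)$, so that momentum is applied after aggregation. They prove convergence of bounded trajectories for convex objectives under a sufficient damping condition, which corresponds to $\kappa<1$. Zhou et al. (2026) report experimentally that momentum weakens the removal of gradient conflicts.

**Cycles of the heavy-ball method.** Heavy ball can cycle on a single strongly convex function when its steps are large (Lessard et al., 2016; Goujaud et al., 2023). We borrow two ideas from Goujaud et al.: fitting a function to a prescribed circular orbit, and obtaining robustness from a function that is quadratic near the iterates. Our examples persist at step sizes for which every fixed weighting converges.

## 5 Conclusions

Gradient tracking replaces the bias of the multi-gradient with lag. MoCo tolerates a memory $1/\beta$ of up to about $\frac M{M-1}\cdot\frac1{\alpha L}$ steps, and beyond that it can increase every loss without bound. These are worst-case results: the hard objectives depend on the step sizes, and robustness is proved only for small bounded errors. For convex objectives, Theorem 3 shows that a restriction on $\kappa$ is needed, but we have not determined the sharp constant.

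## Appendix A. Proof of Theorem 1

We first separate lag from noise. Define the noise-free tracker by $\tilde y_{0,m}=y_{0,m}$ and $\tilde y_{k+1,m}=(1-\beta)\tilde y_{k,m}+\beta\nabla f_m(x_k)$. Put
$$n_{k,m}=y_{k,m}-\tilde y_{k,m},\qquad p_{k,m}=(1-\beta)y_{k,m}+\beta h_{k,m}-y_{k+1,m}.$$
Also let $\iota_k=2C(1-\beta)^k$, $w_0=0$ and $w_{k+1}=(1-\beta)w_k+\beta\|v_k\|$.

**Lemma 1.** *For every $m$,*
$$\|\tilde y_{k,m}-\nabla f_m(x_k)\|\le\kappa w_k+\iota_k,\qquad\sum_{k<K}w_k^2\le\sum_{k<K}\|v_k\|^2,\tag{4}$$
$$\frac1K\sum_{k<K}\mathbb E\Big[\|n_{k,m}\|^2+\frac{2C}\beta\|p_{k,m}\|\Big]\le\beta\sigma^2+b^2.\tag{5}$$

*Proof.* We drop the index $m$. In one step, $\tilde y_k-\nabla f(x_k)$ is multiplied by $1-\beta$ and then shifted by $\nabla f(x_k)-\nabla f(x_{k+1})$. The shift has norm at most $\kappa\beta\|v_k\|$, which gives the first part of (4) by induction. The second part follows by summing $w_{k+1}^2\le(1-\beta)w_k^2+\beta\|v_k\|^2$.

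If $p_k\ne0$, then $y_{k+1}=2Cp_k/\|p_k\|$. Since $\|\tilde y_{k+1}\|\le C$, we always have $\langle p_k,n_{k+1}\rangle\ge C\|p_k\|$. Hence
$$\|n_{k+1}\|^2+2C\|p_k\|\le\|n_{k+1}+p_k\|^2=\|(1-\beta)n_k+\beta(h_k-\nabla f(x_k))\|^2.$$
The conditional mean of the right side is at most $(1-\beta)\|n_k\|^2+\beta\|b_k\|^2+\beta^2\sigma^2$. Summing from $n_0=0$ gives (5). ∎

*Proof of Theorem 1.* Let $q_k(\lambda)=\frac12\|Y_k\lambda\|^2+\frac\rho2\|\lambda-u\|^2$ and
$$\mathcal V_k=\frac{\bar f(x_k)-\inf\bar f}\alpha+\frac{\|\lambda_k-u\|^2}{2\gamma}+\frac{q_k(\lambda_k)}{M\beta}.$$
Fix $k$ and omit it where possible. Write $\lambda'=\lambda_{k+1}$, which is determined before the $h_{k,m}$ are drawn. Put
$$E=Y_k-\nabla F(x_k),\qquad B=(b_{k,1},\dots,b_{k,M}),\qquad z=(E-B)\lambda',\qquad D=q_k(\lambda)-q_k(\lambda').$$

**The model step.** Smoothness gives
$$\frac{\bar f(x_{k+1})-\bar f(x_k)}\alpha\le-\langle Yu,v\rangle+\langle Eu,v\rangle+\frac{\beta\kappa}2\|v\|^2.\tag{6}$$

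**The weight step.** Update (1b) is a projected gradient step on $q_k$, which is $1/\gamma$-smooth by (3). The descent lemma and the optimality condition of the projection give, for every $\pi\in\Delta^M$,
$$\langle\nabla q_k(\lambda),\lambda-\pi\rangle\le D+\frac{\|\lambda-\pi\|^2-\|\lambda'-\pi\|^2}{2\gamma}.$$
Taking $\pi=\lambda$ shows that $\|Y\lambda'-v\|^2\le\|\lambda'-\lambda\|^2/\gamma\le2D$. Taking $\pi=u$ shows that
$$\frac{\|\lambda'-u\|^2-\|\lambda-u\|^2}{2\gamma}\le-\|v\|^2+\langle Yu,v\rangle-\rho\|\lambda-u\|^2+D.\tag{7}$$

**The kinetic term.** Let $Y^+$ be $Y_{k+1}$ before projection. By convexity of the squared norm and $\|Y_{k+1}\lambda'\|\le2C$,
$$\tfrac12\|Y_{k+1}\lambda'\|^2\le\tfrac12\|Y^+\lambda'\|^2+2C\sum_m\|p_{k,m}\|.$$
The vector $Y^+\lambda'$ has conditional mean $Y\lambda'-\beta z$ and variance at most $\beta^2\sigma^2$. Moreover,
$$-\beta\langle z,Y\lambda'-v\rangle\le\beta\|z\|\sqrt{2D}\le D/2+\beta^2\|z\|^2.$$
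Expanding the square therefore gives
$$\mathbb E_kq_{k+1}(\lambda')-q_k(\lambda)\le-\frac D2-\beta\langle z,v\rangle+\frac{3\beta^2}2\|z\|^2+\frac{\beta^2\sigma^2}2+2C\sum_m\mathbb E_k\|p_{k,m}\|.\tag{8}$$

**Combining the three terms.** Add (6), (7) and $1/(M\beta)$ times (8). The coefficient of $D$ is nonpositive, because $\beta\le1/(2M)$. The tracking errors are paired with $v$ only through
$$Eu-\frac zM=\frac1M\sum_m\big[(1-\lambda'_m)E\mathbf e_m+\lambda'_mb_{k,m}\big].$$
The coefficients $(1-\lambda'_m)/M$ are nonnegative and sum to $(M-1)/M$. Define $\nu_k\ge0$ by $\nu_k^2=\frac1M\sum_m(\iota_k+\|n_{k,m}\|+\|b_{k,m}\|)^2$. Then (4) gives
$$\|Eu-z/M\|\le(1-\delta)w+\nu,\qquad\|z\|\le\kappa w+\sqrt M\,\nu.$$
Using $\kappa<2$ and $M\ge2$, we obtain
$$\begin{aligned}\mathbb E_k\mathcal V_{k+1}-\mathcal V_k\le{}&-(1-\beta)\|v\|^2-\rho\|\lambda-u\|^2+(1-\delta)w\|v\|+6\beta w^2\\&+\nu\|v\|+3\beta\nu^2+\beta\sigma^2+\frac{2C}{M\beta}\sum_m\mathbb E_k\|p_{k,m}\|.\end{aligned}$$

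**Summation.** By (4) and the Cauchy–Schwarz inequality, $\sum_{k<K}w_k\|v_k\|\le\sum_{k<K}\|v_k\|^2$. We also have $7\beta\le\delta/4$ and $\nu\|v\|\le\frac\delta4\|v\|^2+\nu^2/\delta$. Let $N=\frac{C^2}{\beta K}+\beta\sigma^2+b^2$. By (5), the average of $\mathbb E\nu_k^2$ is $\mathcal O(N)$, and the average of the projection term is at most $N$. Since $\mathcal V_K\ge0$ and $q_0(u)\le C^2/2$,
$$\frac1K\sum_{k<K}\mathbb E\Big[\frac\delta2\|v_k\|^2+\rho\|\lambda_k-u\|^2\Big]\le\frac{\bar f(x_0)-\inf\bar f}{\alpha K}+\mathcal O\Big(\frac N\delta\Big).$$
Finally,
$$\|\nabla F(x_k)\lambda_k\|\le\|v_k\|+2w_k+\iota_k+\Big(\sum_m\|n_{k,m}\|^2\Big)^{1/2}.$$
Squaring, averaging and applying Lemma 1 proves the theorem.

For exact weights $\lambda_k\in\arg\min_{\Delta^M}q_k$, delete the middle term of $\mathcal V_k$ and use $\lambda'=\lambda_k$ and $D=0$. By optimality, (7) holds with left side zero. Also $q_{k+1}(\lambda_{k+1})\le q_{k+1}(\lambda')$ and $q_0(\lambda_0)\le q_0(u)$. The rest is unchanged. ∎

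## Appendix B. Proof of Theorem 2

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac16]$ and $0$ on $[\frac13,\infty)$. The first lemma lets us prescribe the directions and weights of an orbit. The second will make the orbit stable.

**Lemma 2.** *Let $v\ne0$, $\lambda\in\Delta^M$ and $\lambda^+\in\mathbb R^M$. Let $N\in\mathbb R^{d\times M}$ satisfy $N\lambda=0$ and $N^\top v=0$. Define*
$$c=\frac{\lambda-\lambda^+}\gamma-\rho\lambda,\qquad a=\mathbf 1+\frac{c-\langle c,\lambda\rangle\mathbf 1}{\|v\|^2},\qquad Y=va^\top+N.\tag{9}$$
*Then $Y\lambda=v$, and $\lambda-\gamma(Y^\top Y+\rho I)\lambda$ equals $\lambda^+$ plus a multiple of $\mathbf 1$.*

*Proof.* We have $\langle a,\lambda\rangle=1$, so $Y\lambda=v$. Then $Y^\top Y\lambda=\|v\|^2a$, which is $c$ plus a multiple of $\mathbf 1$. ∎

**Lemma 3.** *Let $\varphi$ be smooth with $\|\nabla^2\varphi\|\le L'<L$, and let $0<\mu\le L'$. Let the points $x_k$ be at mutual distance at least $h>0$. Then there is a smooth $f$ with $\|\nabla^2f\|\le L$, $|f-\varphi|\le1$ and $\|\nabla f-\nabla\varphi\|\le1$ such that*
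$$\nabla f(x)=\nabla\varphi(x_k)+\mu(x-x_k)$$
*on balls of a common positive radius around the $x_k$.*

*Proof.* Write $\varrho=\|x-x_k\|$. Let $q_k=\varphi(x_k)+\langle\nabla\varphi(x_k),x-x_k\rangle+\frac\mu2\varrho^2$ and $\psi_k=\psi((\varrho/h)^\nu)$, with $\nu\in(0,1]$. The $\psi_k$ have disjoint supports of radius at most $3^{-1/\nu}h$, and they equal $1$ for $\varrho\le6^{-1/\nu}h$. Set $f=\varphi+\sum_k\psi_k(q_k-\varphi)$. We have
$$|q_k-\varphi|\le L\varrho^2,\quad\|\nabla(q_k-\varphi)\|\le2L\varrho,\quad\nabla\psi_k=\mathcal O(\nu/\varrho),\quad\nabla^2\psi_k=\mathcal O(\nu/\varrho^2).$$
On the $k$th support, therefore, $\nabla^2f=(1-\psi_k)\nabla^2\varphi+\psi_k\mu I+\mathcal O(\nu L)$. All claims hold for small $\nu$. ∎

*Proof of Theorem 2.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. The orbit will be a wide, nearly flat helix along which the objectives take turns carrying the weight.

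**The schedule.** Let $\chi=\frac\kappa L(1+\frac\beta2)$ and $\chi_0=\frac\kappa L(1+\frac{\beta_0}2)\le\chi$. By hypothesis, there is $\ell<L$ with $\frac{M-1}M\chi_0\ell>1$.

Choose disjoint closed intervals $I_1,\dots,I_M\subset(0,1)$, and smooth $1$-periodic functions $\phi_j:\mathbb R\to[0,1]$ supported, modulo $1$, in the interior of $I_j$. Taking each $\int_0^1\phi_j$ close to $1/M$, we can ensure that
$$r_m:=\ell\sum_{j\ne m}\phi_j\quad\text{satisfies}\quad\chi_0\int_0^1r_m\ge1+c_*\quad\text{for all }m,\tag{10}$$
for some $c_*>0$. Note that $0\le r_m\le\ell$. Write $r=(r_1,\dots,r_M)^\top$, and fix four more smooth functions:

- A $1$-periodic $\Lambda:\mathbb R\to\Delta^M$ that equals $\mathbf e_j$ on $I_j$ and equals $u$ near $0$. Then $\langle r,\Lambda\rangle\equiv0$.
- A $1$-periodic $S=\sum_jS_j\mathbf e_j$, where $S_j:\mathbb R\to[0,1]$ is supported in $I_j$ modulo $1$ and equals $1$ on a neighborhood of the support of $\phi_j$.
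- A unit-speed curve $P:\mathbb R\to\mathbb C$ that is affine for $s\le1$ and equals $e^{is}$ for $s\ge2$.
- A function $Q:\mathbb C\to\mathbb R$ that equals $\frac12(|p|^2-1)$ for $|p|\le2$, is constant outside a compact set, and has $\|\nabla^2Q\|\le1$. A radial function with a compactly supported, $1$-Lipschitz radial derivative will do.

Constants in $\mathcal O(\cdot)$ below depend only on $M,L,\kappa,\rho$ and these functions. Constants in $\mathcal O_\epsilon(\cdot)$ may also depend on $\epsilon$.

We first choose $\epsilon>0$ small and $V$ large. We then choose $\Omega>0$ and $\eta_0>0$ small, depending on $\epsilon$. None of these choices depends on $\beta$ or $\gamma$. Set
$$R=\frac{\kappa V}{L\Omega},\qquad\omega=\Omega\beta,\qquad\eta=\min\{\eta_0,\gamma/\beta\},\qquad\zeta=\epsilon+V^{-2}+\Omega+\eta_0.$$
Then $R\omega=\alpha V$ and $\eta\omega\le\gamma$. For small $\eta_0$, we have $\Lambda=u$ and $r=S=0$ on $[-3\eta,3\eta]$.

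**The orbit.** Let $\Gamma(s)=(P(s),\epsilon s)$, and write $\mathsf Dy(s)=(y(s+\omega)-y(s))/\omega$. For $s\ge-1$, define $c(s)$, $a(s)$ and $Y(s)$ by (9), with
$$v=-V\,\mathsf D\Gamma(s),\qquad\lambda=\Lambda(\eta s),\qquad\lambda^+=(\Lambda+\eta\omega S)(\eta s+\eta\omega),$$
$$N=R\,n(s)\,r(\eta s)^\top,\qquad n(s)=(e^{i(s+\omega/2)},0).$$
Lemma 2 applies. Indeed, $N\lambda=0$. If $r(\eta s)\ne0$, then $s\ge2$, so $n(s)$ is orthogonal to the chord $v$. Also $\Pi_{\Delta^M}\lambda^+=\Lambda(\eta s+\eta\omega)$, because $S_j>0$ only where $\Lambda=\mathbf e_j$.

It follows that
$$x_k=R\,\Gamma(k\omega),\qquad Y_k=Y(k\omega),\qquad\lambda_k=\Lambda(\eta k\omega)\tag{11}$$
satisfy (1b) and (1c). They satisfy the noise-free, unprojected (1a) if $\nabla f_m(x_k)=g_m(k\omega)$, where
$$g_m:=y_m+\Omega\,\mathsf Dy_m$$
and $y_m(s)$ is the $m$th column of $Y(s)$. On $[0,\omega]$ we have $a=\mathbf 1$ and $N=0$, and $v$ is constant. Hence $g_m(0)=y_m(0)$. So the orbit starts at $x^\circ:=x_0$ with exact trackers and uniform weights.

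**The required gradients.** The estimates in this step hold uniformly in $s\ge-1$, together with their first two derivatives in $s$. We use that $\mathsf Dy(s)$ is the average of $y'$ over $[s,s+\omega]$.

Since $\eta\omega\le\gamma$, the function $c$ and its first three derivatives are $\mathcal O(1)$. Also $\|v\|\ge V/2$. Thus $a-\mathbf 1$ and its first three derivatives are $\mathcal O(V^{-2})$, and
$$a_mv+\Omega\,\mathsf D(a_mv)=-V(P',0)+\mathcal O(\zeta V).$$
Writing $r_m$ for $r_m(\eta s)$, we also have
$$n=(e^{is},0)+\tfrac\omega2(ie^{is},0)+\mathcal O(\omega^2),\qquad\mathsf D(r_mn)=r_m(ie^{is},0)+\mathcal O(\omega+\eta).$$
Now $R(\Omega+\omega/2)=\chi V$, and $P'=ie^{is}$ wherever $r_m\ne0$. Therefore
$$g_m=R\,r_m\,(e^{is},0)+Vw_m,\qquad w_m=(\chi r_m-1)(P',0)+\mathcal O(\zeta),\tag{12}$$
where the first equation defines $w_m$.

**The objectives.** Extend $w_m$ to $\mathbb R$ by multiplying it by a smooth cutoff that equals $1$ for $s\ge0$ and $0$ for $s\le-\frac12$. Let $T_m(s)=\int_0^s\langle w_m,\Gamma'\rangle$. In the coordinates $x=R(p,\epsilon s)$, define
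$$\varphi_m(x)=R^2r_m(\eta s)Q(p)+RV\Big[T_m(s)+\psi(|p-P(s)|)\,\big\langle w_m(s),(p-P(s),0)\big\rangle\Big].$$
At $x=R\Gamma(s)$ with $s\ge0$, the first term vanishes and has gradient $Rr_m(e^{is},0)$. The second has value $RVT_m(s)$ and gradient $Vw_m(s)$. Hence $\nabla\varphi_m(x_k)=g_m(k\omega)$.

The first term has Hessian $r_m\nabla^2Q+\mathcal O_\epsilon(\eta)$. The second has Hessian $\mathcal O_\epsilon(V/R)=\mathcal O_\epsilon(\Omega)$. For small $\Omega$ and $\eta_0$, we obtain
$$\|\nabla^2\varphi_m\|\le L':=\frac{\ell+L}2,\qquad\|\nabla\varphi_m\|=\mathcal O_\epsilon(R+V).$$
By (12), $T_m'=\chi r_m(\eta s)-1+\mathcal O(\zeta)$ for $s\ge0$. For small $\zeta$, (10) then gives
$$T_m(s)\ge\tfrac12c_*s-\mathcal O(1/\eta)\qquad(s\ge0).\tag{13}$$
For $s\le0$ we have $T_m=\mathcal O(1)$. So $\varphi_m\ge-\mathcal O(R^2+RV/\eta)$ everywhere, while $\varphi_m(x_k)$ grows at least linearly in $k$.

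The points $x_k$ are at mutual distance at least $R\epsilon\omega$. Apply Lemma 3 to each $\varphi_m$ with $\mu=L/(4\kappa)$, and call the result $f_m$. This is allowed because $\kappa>2/3$ gives $\mu\le L'$.

We have $\varphi_m(x^\circ)=0$ and $1/\eta\le1/\eta_0+\beta/\gamma$. So there is a constant $C$, independent of $\beta$ and $\gamma$, with $\|\nabla f_m\|\le C-1$ and $\bar f(x^\circ)-\inf\bar f\le C(1+\beta/\gamma)$. For $\delta_0\le1$, every tracker is an average of vectors of norm at most $C$, so $\Pi_{\mathcal Y}$ never acts. In particular, (11) is an orbit of MoCo.

**Stability of the model and trackers.** Let hats denote a run that satisfies the hypotheses of the theorem. Define
$$\xi_k=\hat x_k-x_k,\qquad\pi_k=\hat\lambda_k-\lambda_k,$$
$$\bar\xi_0=\mu\xi_0,\qquad\bar\xi_{k+1}=(1-\beta)\bar\xi_k+\beta\mu\xi_k,\qquad\xi_k'=2\mu\xi_k-\bar\xi_k.$$
Choose $\delta_1>0$ small, and then $\delta_0\le\delta_1/2$ much smaller. Both may depend on all earlier parameters. We prove by induction that
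$$\|\bar\xi_k\|,\ \|\xi_k'\|,\ \|\pi_k\|\le\delta_1,\qquad\|Y_k\pi_k\|\le\delta_1/2.\tag{14}$$

This holds at $k=0$. Assume it holds up to $k$. Then $\|\xi_j\|\le\delta_1/\mu$ for $j\le k$, so these iterates lie in the balls of Lemma 3. Consequently
$$\hat Y_k=Y_k+\bar\xi_k\mathbf 1^\top+Z_k,\qquad\hat v_k=v_k+\bar\xi_k+o_k,\qquad o_k:=Y_k\pi_k+Z_k\hat\lambda_k,$$
where the columns of $Z_k$ have norm at most $\delta_0$. Thus $\|o_k\|\le\delta_1$. Using $\alpha\mu=\beta/4$, we compute
$$\xi'_{k+1}=(1-\tfrac\beta2)\xi_k'-\tfrac\beta2o_k,\qquad\bar\xi_{k+1}=(1-\tfrac\beta2)\bar\xi_k+\tfrac\beta2\xi_k'.$$
Both are convex combinations of vectors of norm at most $\delta_1$. This proves the first two bounds in (14).

**Stability of the weights.** Call step $k$ *locked* if $S(\eta\omega(k+1))=\mathbf e_j$ for some $j$, and *free* otherwise.

In a locked step, the reference orbit projects the point $(1+\eta\omega)\mathbf e_j$, up to a multiple of $\mathbf 1$. Every point within $\eta\omega/2$ of it projects to $\mathbf e_j$. So $\pi_{k+1}=0$ if $\delta_1$ is small.

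In a free step, $r$ vanishes at both $\eta\omega k$ and $\eta\omega(k+1)$, provided $\eta_0$ is small. Let $J=I-\mathbf 1\mathbf 1^\top/M$ and $A_k=Y_kJ$. Whenever $r(\eta\omega k)=0$, (9) gives
$$\|A_k\|\le\frac{\|c(k\omega)\|}{\|v_k\|}\le\frac2V\Big(\mathcal O\Big(\frac{\eta\omega}\gamma\Big)+\rho\Big)=\mathcal O(1/V).\tag{15}$$
Up to a multiple of $\mathbf 1$, the arguments of the projection in the two runs differ by
$$\big[(1-\gamma\rho)I-\gamma A_k^\top A_k\big]\pi_k-\gamma A_k^\top\bar\xi_k-\gamma A_k^\top Z_k\hat\lambda_k-\gamma JZ_k^\top\hat v_k.$$
By (3), the matrix in brackets has norm at most $1-\gamma\rho$. Therefore
$$\|\pi_{k+1}\|\le(1-\gamma\rho)\|\pi_k\|+\frac2V\big(\mathcal O(\eta\omega)+\gamma\rho\big)\delta_1+2\gamma\sqrt MC\delta_0.$$

A maximal run of free steps starts from $\|\pi\|\le\delta_0$ and has length at most $1/(\eta\omega)$. Also $\gamma\rho\sum_{j<n}(1-\gamma\rho)^j\le1$ for every $n$. Iterating over the current run gives $\|\pi_{k+1}\|=\mathcal O(\delta_1/V)$ once $\delta_0$ is small. By (15),
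$$\|Y_{k+1}\pi_{k+1}\|=\|A_{k+1}\pi_{k+1}\|=\mathcal O(\delta_1/V^2).$$
For large $V$, this completes the induction.

**The two conclusions.** The perturbed run stays within a bounded distance of (11), and the $f_m$ are Lipschitz. So (13) proves the first conclusion.

For the second, put $s=k\omega$ and $\mathsf t=(P'(s),0)$, and take $\delta_1\le\zeta V$. By (12) and (14), $\hat v_k=-V\mathsf t+\mathcal O(\zeta V)$ and
$$\nabla f_m(\hat x_k)=-V\mathsf t+r_m(\eta s)\big(R(e^{is},0)+\chi V\mathsf t\big)+\mathcal O(\zeta V).$$
At least one $r_m(\eta s)$ is zero, so $\|d(\hat x_k)\|\le V(1+\mathcal O(\zeta))$. On the other hand, $d(\hat x_k)$ is a convex combination of these gradients. Since $V/R=\mathcal O(\Omega)$, it has the form
$$d(\hat x_k)=-V\mathsf t+\mathsf q+\mathcal O(\zeta V),\qquad|\langle\mathsf q,\mathsf t\rangle|\le\mathcal O(\Omega)\|\mathsf q\|.$$
Comparing squared norms gives $\|\mathsf q\|^2-\mathcal O(\Omega)V\|\mathsf q\|\le\mathcal O(\zeta V^2)$, so $\|\mathsf q\|=\mathcal O(\sqrt\zeta\,V)$. Thus both $\hat v_k$ and $d(\hat x_k)$ equal $-V\mathsf t+\mathcal O(\sqrt\zeta\,V)$. The second conclusion follows for small $\zeta$ and large $V$.

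For exact weights and $\rho=0$, use $a\equiv\mathbf 1$. Every $Y_k\lambda$ with $\lambda\in\Delta^M$ is then $v_k$ plus a vector orthogonal to $v_k$, and $Y_k\lambda_k=v_k$. So the exact solver returns the direction $v_k$. All estimates for the unperturbed orbit remain valid. ∎

## Appendix C. Proof of Theorem 3

Identify $\mathbb R^2$ with $\mathbb C$. In this proof all implied constants are absolute. Let $\Omega$ be large with $\Omega^2\beta\le1$; its value is fixed at the end. Put
$$\omega=\Omega\beta,\qquad z=\frac{e^{i\omega}-1}\beta=i\Omega+\mathcal O(1),\qquad W=-z(1+z)=\Omega^2+\mathcal O(\Omega).$$

**The orbit.** Let $x_k=Re^{i\omega k}$. Then $v_k=(x_k-x_{k+1})/\alpha=-\frac\beta\alpha zx_k$ has constant modulus $V$. Choose $R$ so that $V^2=\Omega(\omega/\gamma+\rho)$. Define
$$\Lambda(\theta)=\tfrac12(1+\cos\theta,\ 1-\cos\theta),\qquad r(\theta)=2t\cos\theta\,(\cos\theta-1,\ \cos\theta+1),$$
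where $t\in\mathbb R$ is chosen below. Then $\langle r,\Lambda\rangle\equiv0$, and both components of $r$ have mean $t$.

Let $a(\theta)$ be given by (9) with $\lambda=\Lambda(\theta)$, $\lambda^+=\Lambda(\theta+\omega)$ and $\|v\|=V$. By the choice of $V$, $a-\mathbf 1$ is a trigonometric polynomial of degree at most two with coefficients $\mathcal O(1/\Omega)$. Shifting $\theta$ by $\pi$ exchanges the two components of $a$, so they have the same mean $\bar a$.

Choose $t=-\bar a\,\mathrm{Im}\,W/\mathrm{Re}\,W=\mathcal O(1/\Omega)$, which makes $W(\bar a+it)$ real. Set
$$\Phi_m=a_m+ir_m,\qquad y_{k,m}=\Phi_m(\omega k)\,v_k,\qquad\lambda_k=\Lambda(\omega k).$$
Since $iv_k$ is orthogonal to $v_k$, Lemma 2 shows that (1b) and (1c) hold.

**The required gradients.** The unprojected update (1a) holds if
$$\nabla f_m(x_k)=y_{k,m}+\frac{y_{k+1,m}-y_{k,m}}\beta=\frac\beta\alpha H_m(\omega k)\,x_k,$$
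where
$$H_m(\theta)=W\Phi_m(\theta)-ze^{i\omega}\,\frac{\Phi_m(\theta+\omega)-\Phi_m(\theta)}\beta.$$
The coefficients of $\Phi_m-1$ are $\mathcal O(1/\Omega)$, and $\omega/\beta=\Omega$. Hence $H_m-\Omega^2$ is a trigonometric polynomial of degree at most two with coefficients $\mathcal O(\Omega)$. Its mean is real, by the choice of $t$. We can therefore write
$$H_m=\Omega^2+U_m+iB_m',$$
where $U_m$ and $B_m$ are real trigonometric polynomials of degree at most two with coefficients $\mathcal O(\Omega)$.

**The objectives.** For $s\ge0$, define
$$f_m(Rse^{i\theta})=\frac{\beta R^2}\alpha\Big[\frac{\Omega^2s^2}2+\psi(|s-1|)\big(B_m(\theta)+(s-1)U_m(\theta)\big)\Big].$$
This function is smooth, and its gradient vanishes at the origin. At $s=1$ its gradient is $\frac\beta\alpha H_m(\theta)Re^{i\theta}$, as required. For an absolute constant $c_0$,
$$\Big\|\nabla^2f_m-\frac\beta\alpha\Omega^2I\Big\|\le\frac\beta\alpha c_0\Omega.$$

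Now fix $\Omega$ by $\Omega^2+c_0\Omega=\kappa$. Then $\Omega^2\beta\le\alpha L\le1$, and $\Omega$ is as large as needed if $c$ is large. Since $\beta\kappa/\alpha=L$,
$$\big(1-2c_0/\sqrt\kappa\big)L\,I\preceq\nabla^2f_m\preceq L\,I.$$
Finally, $|y_{k,m}|=\mathcal O(V)=\mathcal O(LR/\Omega)\le LR$, so the projection in (1a) is inactive. Any sufficiently large $c\ge2c_0$ proves the theorem. Along the orbit, $\gamma\|Y_k\|^2=\mathcal O(\gamma V^2)=\mathcal O(\alpha L+\gamma\rho\sqrt\kappa)$.

For exact weights and $\rho=0$, take $a\equiv\mathbf 1$ and any $R>0$, as in Appendix B. ∎
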